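# A MAXIMUM PRINCIPLE FOR FREDHOLM'S INTEGRAL EQUATION WITH A CONTROLLED CONTRACTIVE SINGULAR TERM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this paper is a necessary condition of optimality for a system governed by an integral equation in $L_2$. Pełczewski [1] considered the equation $x(t)=\int_0^1 f(x(\tau),u(t),\tau,t)\,d\tau$ with quadratic data and a closed convex control set. He obtained a linearized maximum condition, assuming that the kernel $f_x$ has Hilbert–Schmidt norm less than one.

We add to the equation a term depending on the control and on the Cauchy singular integral of the state. We assume that this term is a contraction, and that the data satisfy growth conditions and have Lipschitz derivatives with respect to the state. Nothing is assumed about the norm or the spectrum of the Fredholm kernel. The control set is arbitrary, and no differentiability in the control is required.

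Theorem 3.1 gives a pointwise condition which is global in the control. When no singular integral occurs, it has Pontryagin's form and contains the theorem of [1]. In general Pontryagin's form is false, and the excess function of the Hamiltonian has to be integrated along a certain function of the Hardy class. For needle variations with one value we show that this integral depends only on the measure of the needle, and we compute it when the singular term is linear. We also show that the condition is sufficient for global optimality in a class of autonomous problems with finite control sets, and that the theorem fails if the contraction constant is allowed to equal one.

Maximum principles for integral equations with regular or weakly singular kernels are proved, under various other hypotheses, in [2], [3], [4]. Variational conditions for uniquely solvable equations are given in [5]. Control problems for Noetherian operator equations go back to [6]. The closest work on Cauchy kernels known to us is [7], which gives a necessary condition for a particular equation from electrochemical machining. We know of no earlier maximum principle for an arbitrary control set when the control enters the coefficient of the Cauchy integral.

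Several ideas are borrowed. A control in the principal part is known to change the Weierstrass condition for elliptic equations [8]. Spreading needles over a set and separating in finite codimension are standard devices [9], as is the use of Brouwer's theorem. Section 4 uses Boole's formula [10], which also underlies the Stein–Weiss theorem on Hilbert transforms of indicators [11], and the classical exponential solution of the Riemann–Hilbert problem [12]. The arctangent law of Example 5.1 appears in homogenization in [13].

## 2. Formulation of the problem

Let
$$HX(s)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{X(r)}{s-r}\,dr .$$
This operator is a skew-adjoint isometry of $L_2(\mathbb R)$. The functions $X+iHX$ with $X$ real form the Hardy space $\mathsf H^2$ of the upper half-plane [14]. For $x\in L_2^n=L_2([0,1];\mathbb R^n)$, extended by zero, let $Sx$ be the restriction of $Hx$ to $[0,1]$, and put $Cx=x+iSx$. We write $\zeta=\xi+i\eta\in\mathbb C^n$. All derivatives in $\zeta$ are real derivatives, and $|E|$ is the measure of a set $E$.

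Let $U\subset\mathbb R^m$ be any nonempty set. We consider the following problem in $L_2^n\times L_2^m$. Minimize
$$I(x,u)=\int_0^1 g(z(t),u(t),t)\,dt,\qquad z=Cx, \tag{1}$$
subject to
$$x(t)=h(z(t),u(t),t)+\int_0^1 f(z(\tau),u(\tau),u(t),\tau,t)\,d\tau \quad\text{a.e.}, \tag{2}$$
$$u(t)\in U\quad\text{a.e.} \tag{3}$$
Throughout, the functions $f(\zeta,v',v,\tau,t)$, $g(\zeta,v,t)$, $h(\zeta,v,t)$, where $v,v'\in U$, satisfy three assumptions.

**(A1)** They are measurable in the time variables and differentiable in $\zeta$. Together with their $\zeta$-derivatives they are continuous in $(\zeta,v',v)$. These derivatives are Lipschitz in $\zeta$ with a constant $M$.

**(A2)** There are $a\in L_2([0,1]^2)$, $b\in L_2$ and a function $f_*(v,\tau,t)$ such that at $\zeta=0$, with $\varrho=a+M|v|+M|v'|$,
$$|f_*|\le a(1+|v|^2),\qquad |f-f_*|\le\varrho(1+|v'|),\qquad |f_\zeta|\le\varrho,$$
$$|g|^{1/2}+|g_\zeta|+|h|\le b+M|v| .$$

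**(A3)** $|h(\zeta,v,t)-h(\zeta',v,t)|\le\kappa_1|\xi-\xi'|+\kappa_2|\eta-\eta'|$, where $\kappa=\kappa_1+\kappa_2<1$.

In [1], $h=0$ and $f,g$ are quadratic in $(\xi,v)$, with bounded leading coefficients and square integrable lower ones. The assumptions then hold with $f_*=f|_{\zeta=0}$.

Fix an admissible pair $(x_0,u_0)$. Put $z_0=Cx_0$ and $\varphi[t]=\varphi(z_0(t),u_0(t),t)$ for any function $\varphi(\zeta,v,t)$. Define
$$F(v,t)=\int_0^1 f(z_0(\tau),u_0(\tau),v,\tau,t)\,d\tau,\qquad R(\zeta,v,t)=\xi-h(\zeta,v,t)-F(v,t).$$
Then $R[t]=0$, and $F$ is continuous in $v$ and square integrable in $t$. If $\nu$ is the control $u_0$ or a constant control, put
$$\Phi^\nu(\zeta,v,t)=f(\zeta,v,\nu(\cdot),t,\cdot)-f(z_0(t),u_0(t),\nu(\cdot),t,\cdot),\qquad \Phi=\Phi^{u_0}.$$
These functions take values in $L_2^n$ and satisfy the same conditions as $g$, with other $b$ and $M$.

Let $P(x,u)$ be the left side of (2) minus the right side. At the points where $u(t)=\nu(t)$ we have
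$$P(x,u)(t)=R(z(t),u(t),t)-\Delta^\nu(t),\qquad \Delta^\nu=\int_0^1\Phi^\nu(z(\tau),u(\tau),\tau)\,d\tau. \tag{4}$$
The linearized operator is
$$Ay=y-h_\zeta[\cdot]Cy-KCy,\qquad Kz=\int_0^1\Phi_\zeta[\tau]z(\tau)\,d\tau. \tag{5}$$
Since $\|h_\zeta[\cdot]C\|\le\kappa$ and $K$ is a Hilbert–Schmidt operator, $A$ is a Fredholm operator of index zero in $L_2^n$.

A *needle* is a pair $\omega=(E,w)$, where $E\subset\mathbb R$ has finite measure and $w:E\to U$ is measurable with finitely many values. Put $w_t(s)=w(s)$ on $E$ and $w_t(s)=u_0(t)$ outside $E$. The *profile* of $\omega$ at $t$ is the function $Z_t=X_t+iHX_t\in\mathsf H^2$, with values in $\mathbb C^n$, such that
$$R(z_0(t)+Z_t(s),w_t(s),t)=0\quad\text{for a.e. }s\in\mathbb R. \tag{6}$$
By (A3), this is a fixed point equation for a $\kappa$-contraction of $L_2(\mathbb R;\mathbb R^n)$. So the profile exists and is unique. Successive approximations show that it is measurable in $t$.

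For a function $\varphi(\zeta,v,t)$ we introduce the excess and its integral along the profile:
$$W_\varphi(\delta,v,t)=\varphi(z_0(t)+\delta,v,t)-\varphi[t]-\varphi_\zeta[t]\delta,\qquad 
\mathcal E_\omega\varphi(t)=\int_{\mathbb R}W_\varphi(Z_t(s),w_t(s),t)\,ds. \tag{7}$$
For $\varphi=g,R,\Phi^\nu$, assumption (A1) gives a finite measurable function $c(t)$, depending on $\omega$ and $\varphi$, such that
$$|W_\varphi(\delta,w_t(s),t)|\le c(t)(|\delta|^2+1_E(s)),\qquad 
|\partial_\delta W_\varphi(\delta,w_t(s),t)|\le c(t)(|\delta|+1_E(s)). \tag{8}$$
Thus the integral in (7) converges absolutely. Finally, for $\lambda_0\in\mathbb R$ and $\psi\in L_2^n$ the Hamiltonian is
$$\mathcal H(\zeta,v,t)=-\lambda_0g(\zeta,v,t)+\langle\psi,\Phi(\zeta,v,t)\rangle-\psi(t)\cdot R(\zeta,v,t). \tag{9}$$

## 3. The necessary condition of optimality

**Theorem 3.1.** *Assume (A1)–(A3), and let $(x_0,u_0)$ be a local minimum of (1)–(3) in $L_2^n\times L_2^m$. Then there exist $\lambda_0\ge0$ and $\psi\in L_2^n$, not both zero, such that*
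$$\mathcal H_\xi[\cdot]=S\,\mathcal H_\eta[\cdot] \tag{10}$$
*and, for almost every $t\in[0,1]$,*
$$\mathcal E_\omega\mathcal H(t)\le0\quad\text{for all needles }\omega. \tag{11}$$
*If $A$ is injective, one can take $\lambda_0=1$.*

**Proof.** We use three lemmas, which are proved afterwards.

*Step 1. Reduction to finite dimension.* The operator
$$T:L_2^n\to\mathbb R\times L_2^n,\qquad Ty=\Big(\int_0^1g_\zeta[t](Cy)(t)\,dt,\ Ay\Big)$$
is Fredholm of index $-1$. Hence its range is closed, and the orthogonal complement $\Lambda$ of the range has finite positive dimension. Since $S^*=-S$,
$$\langle(\lambda_0,\psi),Ty\rangle=-\langle\mathcal H_\xi[\cdot]-S\mathcal H_\eta[\cdot],y\rangle .$$
So $\Lambda$ is the set of solutions $(\lambda_0,\psi)$ of (10).

Let $\Pr$ be the orthogonal projection onto $\Lambda$, and let $e=\Pr(1,0)$. After fixing representatives of a basis of $\Lambda$, define measurable functions $q_\omega:[0,1]\to\Lambda$ by
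$$\langle q_\omega(t),(\lambda_0,\psi)\rangle=-\mathcal E_\omega\mathcal H(t).$$
Let $\mathcal Q$ be the union of their essential ranges. We claim that some nonzero $\ell\in\Lambda$ satisfies
$$\langle\ell,e\rangle\ge0,\qquad \langle\ell,q\rangle\ge0\quad(q\in\mathcal Q). \tag{12}$$

This claim gives $\lambda_0\ge0$, and it gives (11) almost everywhere for each fixed needle. Lemma 3.3 makes the exceptional set independent of the needle. If $A$ is injective, so is $A^*$, and then $\lambda_0=0$ would imply $\psi=0$. Thus it remains to prove the claim. Suppose it is false.

*Step 2. Choice of the variations.* By compactness of the unit sphere of $\Lambda$, there are $q_1,\dots,q_l\in\mathcal Q$ such that each unit vector has a negative scalar product with one of $e,q_1,\dots,q_l$. This property is stable under small changes of the $q_j$. Let $q_j$ come from the needle $\omega_j$, and let $U_*$ be the finite set of all values of these needles. From now on $\nu$ is $u_0$ or an element of $U_*$.

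By Lusin's theorem we can choose disjoint compact sets $D_j\subset[0,1]$ of positive measure such that, on $D_j$:

- $q_{\omega_j}$ is as close to $q_j$ as we wish;
- the profile of $\omega_j$ is a continuous function of $t$ with values in $\mathsf H^2$;
- the functions $c(t)$ in (8), for $\omega_j$ and $\varphi=g,R,\Phi^\nu$, are bounded.

Then $e$ and the vectors $\bar q_j=\int_{D_j}q_{\omega_j}dt$ generate $\Lambda$ as a convex cone. In particular they span $\Lambda$, and some combination of them with all coefficients in $(0,1)$ vanishes.

Put $\mathcal N=\ker A^*$. It follows that on a small closed ball $\mathcal B\subset\mathcal N$ about zero there are affine functions $\alpha_0,\dots,\alpha_l$ with values in $[\gamma,1]$, $\gamma>0$, such that
$$\alpha_0(\theta)e+\sum_j\alpha_j(\theta)\bar q_j=\Pr(0,\theta),\qquad\theta\in\mathcal B. \tag{13}$$
The case $\mathcal N=\{0\}$ is allowed.

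Repeated halving by Lyapunov's convexity theorem gives increasing families $D_j(\alpha)\subset D_j$, $0\le\alpha\le1$, with
$$|D_j(\alpha)|=\alpha|D_j|,\qquad \int_{D_j(\alpha)}q_{\omega_j}dt=\alpha\bar q_j .$$
Put $D=\bigcup D_j$ and $G_\theta=\bigcup D_j(\alpha_j(\theta))$. Write $\mathcal E=\mathcal E_{\omega_j}$ on $D_j$, and set
$$V_\theta=\Big(\int_{G_\theta}\mathcal Eg\,dt,\ \ 1_{G_\theta}\mathcal ER-\int_{G_\theta}\mathcal E\Phi\,dt\Big)\in\mathbb R\times L_2^n .$$
This vector is continuous in $\theta$. By (9) and (13),
$$\Pr V_\theta=\sum_j\alpha_j(\theta)\bar q_j=\Pr(-\alpha_0(\theta),\theta).$$
Since $T$ has closed range, there is a continuous family $y_\theta\in L_2^n$ such that
$$Ty_\theta+V_\theta=(-\alpha_0(\theta),\theta). \tag{14}$$

*Step 3. Construction of a better pair.* Let $\mathcal U$ be the set of controls with $u(t)\in U_*\cup\{u_0(t)\}$, with the metric $|\{u\ne u'\}|$. Convergence in $\mathcal U$ implies convergence in $L_2^m$. By (4), $P$ maps $L_2^n\times\mathcal U$ into $L_2^n$. Both $I$ and $P$ are continuous there, and they are Lipschitz in $x$ on bounded sets, uniformly in $u$.

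Lemma 3.1 and (14) give continuous maps $\theta\mapsto(x_\theta^\varepsilon,u_\theta^\varepsilon)\in L_2^n\times\mathcal U$ which tend to $(x_0,u_0)$ as $\varepsilon\to0$ and satisfy
$$I(x_\theta^\varepsilon,u_\theta^\varepsilon)=I(x_0,u_0)-\varepsilon\alpha_0(\theta)+o(\varepsilon),\qquad 
P(x_\theta^\varepsilon,u_\theta^\varepsilon)=\varepsilon\theta+o(\varepsilon),$$
all uniformly on $\mathcal B$.

Since $A$ has index zero, there is a bounded operator $\Pi:L_2^n\to\mathcal N$ such that $A+\Pi$ is invertible. Apply Lemma 3.2 with $r=\varepsilon\theta-P(x_\theta^\varepsilon,u_\theta^\varepsilon)$. We obtain corrections $k_\theta^\varepsilon$, continuous in $\theta$ and uniformly $o(\varepsilon)$, for which
$$P(x_\theta^\varepsilon+k_\theta^\varepsilon,u_\theta^\varepsilon)=\varepsilon\theta-\Pi k_\theta^\varepsilon .$$
For small $\varepsilon$ the map $\theta\mapsto\varepsilon^{-1}\Pi k_\theta^\varepsilon$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. The corresponding pair is admissible, tends to $(x_0,u_0)$, and has cost at most $I(x_0,u_0)-\gamma\varepsilon+o(\varepsilon)$. This contradicts local optimality. ∎

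**Lemma 3.1.** *In the setting of Step 2 there are continuous maps $\theta\mapsto(x_\theta^\varepsilon,u_\theta^\varepsilon)\in L_2^n\times\mathcal U$ such that, uniformly on $\mathcal B$ as $\varepsilon\to0^+$, they tend to $(x_0,u_0)$ and*
$$\big(I(x_\theta^\varepsilon,u_\theta^\varepsilon)-I(x_0,u_0),\ P(x_\theta^\varepsilon,u_\theta^\varepsilon)\big)=\varepsilon(Ty_\theta+V_\theta)+o(\varepsilon). \tag{15}$$

**Proof.** We compose the profiles with a rapidly oscillating tangent. This preserves both the relation (6) and analyticity. Constants $c$ and symbols $o(\cdot)$ below are uniform in $\theta$, and we write $G,y$ for $G_\theta,y_\theta$.

*(a) Construction.* For $t\in G\cap D_j$, let $E_t,w_t,Z_t$ belong to the needle $\omega_j$. For $t\notin G$ put $E_t=\emptyset$, $w_t=u_0(t)$, $Z_t=0$. Then (6) holds for almost all $t$, and (8) holds with a constant in place of $c(t)$.

If $\vartheta$ is uniformly distributed over a period, then $\tan\vartheta/(\pi\varepsilon)$ has the distribution
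$$d\mu(s)=\frac{\varepsilon\,ds}{1+\pi^2\varepsilon^2s^2}.$$
The density of $\mu$ divided by $\sqrt\varepsilon$ is bounded in $L_2(\mathbb R)$ and tends weakly to zero. The profiles in use lie in a fixed compact set. Therefore, with $d(t)=\varepsilon(Cy)(t)-\int Z_t\,d\mu$,
$$\int(|Z_t|^2+1_{E_t})\,d\mu\le c\varepsilon,\qquad \sup_t\Big|\int Z_t\,d\mu\Big|=o(\sqrt\varepsilon),\qquad\|d\|=o(\sqrt\varepsilon). \tag{16}$$

Independently of $\theta$, approximate the profiles on $D$ within $\varepsilon$ in $\mathsf H^2$ by a measurable function of $t$ with finitely many values. Let $\hat Z_t$ be this function on $G$ and zero outside $G$. For $N=1,2,\dots$ put $\sigma_N(t)=\tan(Nt)/(\pi\varepsilon)$ and
$$Y_N(t)=\hat Z_t(\sigma_N(t))-\int\hat Z_t\,d\mu,\qquad 
x_N=x_0+\varepsilon y+\operatorname{Re}Y_N,\qquad u_N(t)=w_t(\sigma_N(t)).$$

*(b) The limit $N\to\infty$ for fixed $\varepsilon$ and $\theta$.* We have $\tan\vartheta=i(1-e^{2i\vartheta})/(1+e^{2i\vartheta})$, and composition with the Cayley map sends $\mathsf H^2$ into the Hardy space of the disc. So $G$ splits into finitely many measurable pieces, on each of which
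$$Y_N(t)=\sum_{j\ge1}c_je^{2ijNt},\qquad\sum|c_j|^2<\infty,$$
with $c_j$ independent of $N$. The tails of this series are small in $L_2[0,1]$ uniformly in $N$.

For a piece $G'$, the Fourier transform of $\phi_N=1_{G'}c_je^{2ijNt}$ is a fixed $L_2$ function translated by $2jN$. The operator $1+iH$ is twice the projection onto positive frequencies. Hence $(1+iH)\operatorname{Re}\phi_N-\phi_N\to0$ in $L_2$. Consequently $z_N=Cx_N$ satisfies
$$\|z_N-(z_0+\varepsilon Cy+Y_N)\|\to0. \tag{17}$$

Let $\varphi$ be one of the functions $g$, $\Phi^\nu$, $|R-\rho(t)|^2$ with $\rho\in L_2^n$, or $|\zeta-z_0(t)|^2+1_{\{v\ne u_0(t)\}}$. For $v\in U_*\cup\{u_0(t)\}$ it is integrable at $\zeta=0$, and
$$|\varphi(\zeta,v,t)-\varphi(\zeta',v,t)|\le(b_1(t)+c|\zeta|+c|\zeta'|)\,|\zeta-\zeta'|,\qquad b_1\in L_2 .$$
With $\hat d(t)=\varepsilon(Cy)(t)-\int\hat Z_t\,d\mu$ we obtain
$$\lim_{N\to\infty}\int_0^1\varphi(z_N,u_N,t)\,dt=\int_0^1\!\!\int\varphi(z_0+\hat Z_t+\hat d,w_t,t)\,d\mu\,dt. \tag{18}$$
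Indeed, the Lipschitz bound allows us to replace $z_N$ as in (17), and then to approximate the periodic functions by simple periodic functions, uniformly in $N$. For simple functions, (18) is the Riemann–Lebesgue lemma for a periodic indicator multiplied by a Bochner integrable function.

The functions $\hat Z_t+\hat d$ and $Z_t+d$ differ by at most $\varepsilon^{3/2}$ in $L_2(d\mu\,dt)$. So for $g$ and $\Phi^\nu$, removing the hats changes the right side of (18) by $O(\varepsilon^{3/2})$. For the other two integrands it changes the square root of the right side by $O(\varepsilon^{3/2})$. In particular, with $\Omega_N=\{u_N\ne u_0\}$,
$$\limsup_N\big(\|z_N-z_0\|^2+|\Omega_N|\big)\le c\varepsilon. \tag{19}$$

*(c) Expansion in $\varepsilon$.* For $\varphi=g,R,\Phi^\nu$, the bounds (8) and dominated convergence on $D$ give
$$\Big\|\int W_\varphi(Z_t,w_t,t)\,d\mu-\varepsilon1_G\,\mathcal E\varphi(t)\Big\|_{L_2(dt)}=o(\varepsilon). \tag{20}$$
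Also by (8),
$$|W_\varphi(Z_t+d,w_t,t)-W_\varphi(Z_t,w_t,t)|\le c|d|\,(|Z_t|+|d|+1_{E_t}). \tag{21}$$
By (16), the integral of the right side with respect to $d\mu\,dt$ is $o(\varepsilon)$. Moreover $\int(Z_t+d)\,d\mu=\varepsilon Cy$. Thus for $\varphi=g,\Phi^\nu$,
$$\lim_N\int_0^1\big(\varphi(z_N,u_N,t)-\varphi[t]\big)dt=\varepsilon\Big(\int_0^1\varphi_\zeta[t]Cy\,dt+\int_G\mathcal E\varphi\,dt\Big)+o(\varepsilon). \tag{22}$$
This gives the expansions of $I$ and of the functions $\Delta_N^\nu$ from (4).

For $\varphi=\Phi^\nu$, the expression in parentheses on the right of (22) ranges over a compact subset of $L_2^n$ as $\theta$ varies. Its $L_2$ norm on sets of measure $O(\varepsilon)$ is therefore $o(1)$. By (19), $\limsup_N\|1_{\Omega_N}\Delta_N^\nu\|=o(\varepsilon)$ for each $\nu$. Hence (4) gives
$$\limsup_N\|P(x_N,u_N)-R(z_N,u_N,\cdot)+\Delta_N^{u_0}\|=o(\varepsilon). \tag{23}$$

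It remains to expand $R$. By (6),
$$R(z_0+Z_t+d,w_t,t)=R_\zeta[t]d+r,$$
where $r$ is the difference estimated in (21) for $\varphi=R$. As $R_\zeta$ is bounded, we also have $|r|\le c|d|$. Hence
$$\iint|r|^2d\mu\,dt\le c\varepsilon\|d\|^2+c\int_0^1|d|^2\min(1,|d|^2)\,dt .$$
The last integral is at most
$$c\sup_t\Big|\int Z_t\,d\mu\Big|^4+c\varepsilon^2\int_0^1|Cy|^2\min(1,\varepsilon^2|Cy|^2)\,dt .$$
By (16) and the compactness of $\{y_\theta\}$, we get $\iint|r|^2d\mu\,dt=o(\varepsilon^2)$.

Again by (6), $W_R(Z_t,w_t,t)=-R_\zeta[t]Z_t$. So (20) shows that $R_\zeta[\cdot]d=\rho+o(\varepsilon)$ in $L_2^n$, where
$$\rho=\varepsilon\big(R_\zeta[\cdot]Cy+1_G\,\mathcal ER\big).$$
Now (18) yields $\limsup_N\|R(z_N,u_N,\cdot)-\rho\|=o(\varepsilon)$. Together with (22) and (23), this shows that for the pair $(x_N,u_N)$ the norm of the remainder in (15) has upper limit $o(\varepsilon)$ as $N\to\infty$.

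*(d) Choice of $N$.* Fix $\varepsilon$. The functions $|Y_N|^2$ are uniformly integrable, so the maps $\theta\mapsto(x_N,u_N)$ are equicontinuous. For fixed $\theta$, the functions $|z_N|^2$ and $|\Delta_N^\nu|^2$ are uniformly integrable by (17) and (18). Hence altering $u_N$ within $\mathcal U$ on a set of small measure changes $I$ and $P$ little, uniformly in $N$.

Together with the Lipschitz property in $x$, this makes the remainders in (15) equicontinuous at every point of $\mathcal B$. By compactness there is one $N=N(\varepsilon)$ for which the bounds in (19) and in (c), increased by $\varepsilon^2$, hold for all $\theta$. We take $(x_\theta^\varepsilon,u_\theta^\varepsilon)=(x_N,u_N)$. ∎

The operator $P$ need not be Fréchet differentiable in $L_2$. The next lemma replaces the implicit function theorem.

**Lemma 3.2.** *Let $\Pi$ be a bounded operator of finite rank such that $A+\Pi$ is invertible. For $(x,u,r)$ near $(x_0,u_0,0)$ in $L_2^n\times\mathcal U\times L_2^n$, the equation*
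$$P(x+k,u)-P(x,u)+\Pi k=r$$
*has a solution $k$ which is continuous in $(x,u,r)$ and satisfies $\|k\|\le c\|r\|$.*

**Proof.** Write $P(x,u)=Q_u(x)-F_u(x)$, where $Q_u(x)=x-h(Cx,u,\cdot)$ and $F_u$ is the integral term of (2). By (A3), $Q_u^{-1}$ exists and has Lipschitz constant $(1-\kappa)^{-1}$. It is jointly continuous in $u$ and its argument. For $x'=x+k$ the equation becomes
$$x'=\Xi(x'):=Q_u^{-1}\big(F_u(x')-\Pi(x'-x)+P(x,u)+r\big).$$
The integral mean value formula gives
$$\Xi(x')-\Xi(x'')=(1-\tilde hC)^{-1}(\tilde KC-\Pi)(x'-x'').$$
Here $\tilde h$ is the average of $h_\zeta$ along the segment from $C\Xi(x'')$ to $C\Xi(x')$. The kernel of $\tilde K$ is the average of $f_\zeta$ along the segment from $Cx''$ to $Cx'$. Both are taken with the control $u$.

Let $x,x',x''\to x_0$, $u\to u_0$ and $r\to0$. Then $\tilde K\to K$ in the Hilbert–Schmidt norm. Also $\Xi(x'),\Xi(x'')\to x_0$, so $\tilde h\to h_\zeta[\cdot]$ boundedly in measure. Since $\|\tilde hC\|\le\kappa$, the operators $(1-\tilde hC)^{-1}$ are uniformly bounded and converge strongly. As $KC-\Pi$ is compact, the product converges in operator norm to
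$$J=(1-h_\zeta[\cdot]C)^{-1}(KC-\Pi).$$

The operator $1-J=(1-h_\zeta[\cdot]C)^{-1}(A+\Pi)$ is invertible. Thus, for $(x,u,r)$ close enough to $(x_0,u_0,0)$, the map
$$x'\mapsto(1-J)^{-1}(\Xi(x')-Jx')$$
is a $\frac12$-contraction of a fixed small closed ball about $x_0$ into itself. Its fixed point solves the equation and is continuous in the parameters. The estimate for $k$ follows from $\|\Xi(x)-x\|\le\|r\|/(1-\kappa)$. ∎

**Lemma 3.3.** *For any admissible pair, any $(\lambda_0,\psi)$ and almost every $t$, the number $\mathcal E_\omega\mathcal H(t)$ is continuous with respect to convergence of the level sets of $w$ in measure and of its values in $U$. In particular, it suffices to verify (11) for a fixed countable family of needles.*

**Proof.** Let $\omega^j\to\omega$ in this sense. The values of these needles form a compact subset of $U$, so (8) holds with a common constant. The contraction property gives
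$$\|X_t^j-X_t\|\le(1-\kappa)^{-1}\|R(z_0(t)+Z_t,w_t^j,t)\|_{L_2(\mathbb R)} .$$
The function on the right vanishes outside $E\cup E^j$, is bounded by $c(1+|Z_t|)$, and tends to zero in measure. Hence $Z_t^j\to Z_t$ in $L_2$. The majorants in (8) then converge in $L_1$, and the generalized dominated convergence theorem gives the continuity.

For the countable family, take the step functions on finite unions of rational intervals with values in a countable dense subset of $U$. ∎

## 4. Explicit forms of the maximum condition

We begin with Fredholm's equation.

**Corollary 4.1.** *In Theorem 3.1, let $h=0$ and let $f,g$ be independent of $\eta$. Then (10) and (11) become, for almost every $t$,*
$$\psi(t)=-\lambda_0g_\xi[t]+\int_0^1f_\xi^T(x_0(t),u_0(t),u_0(\tau),t,\tau)\psi(\tau)\,d\tau, \tag{24}$$
$$\mathcal H(x_0(t),u_0(t),t)=\max_{v\in U}\mathcal H(F(v,t),v,t). \tag{25}$$
*For the quadratic data of [1] and convex $U$, it follows that*
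$$\big(\lambda_0g_v[t]-F_v^T(u_0(t),t)\psi(t)\big)\cdot(v-u_0(t))\ge0,\qquad v\in U. \tag{26}$$

**Proof.** Here $\mathcal H_\eta=0$, so (10) says $\mathcal H_\xi[\cdot]=0$, which is (24). By (6), $x_0(t)+X_t(s)=F(w_t(s),t)$. Hence
$$\mathcal E_\omega\mathcal H(t)=\int_E\big(\mathcal H(F(w(s),t),w(s),t)-\mathcal H[t]\big)\,ds,$$
and (11) is (25). To obtain (26), differentiate the function maximized in (25) along the segment from $u_0(t)$ to $v$ and use $\mathcal H_\xi[t]=0$. ∎

Formulas (24) and (26) are the conclusions of [1, Theorem 3.1], with the time arguments in the adjoint equation ordered as in formula (22) of that paper. They therefore hold without the smallness assumption (5) of [1]. That assumption makes $A$ injective, and so gives $\lambda_0=1$.

We return to the singular equation and consider needles $(E,v)$ with a single value $v$.

**Theorem 4.1.** *Assume (A1)–(A3). For any admissible pair, any $(\lambda_0,\psi)$, almost every $t$ and all $v\in U$, the following statements hold.*

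*(a) $\mathcal E_{(E,v)}\mathcal H(t)=|E|\,\mathcal W(v,t)$, where $\mathcal W$ does not depend on $E$. Thus (11) implies $\mathcal W(v,t)\le0$.*

*(b) Let $h=B(v,t)\eta$, where $B$ is a real matrix of norm at most $\kappa<1$. Put*
$$B_0=B(u_0(t),t),\qquad B_1=B(v,t),\qquad r=-R(z_0(t),v,t),$$
$$L=(1+iB_1)(1+iB_0)^{-1},\qquad\Theta=\frac1{2i}\log(\bar L^{-1}L),$$
*where the bar is entrywise conjugation and the logarithm is principal. Define the entire function*
$$\Psi(p)=(1+iB_0)^{-1}\Big(\int_0^pe^{-i\beta\Theta}d\beta\Big)\Big(\frac{\sin\Theta}{\Theta}\Big)^{-1}e^{i\Theta}L^{-1}r .$$
*Then*
$$\mathcal W(v,t)=\frac\pi4\int_{\mathbb R}\left[\frac{W_{\mathcal H}(\Psi(1+i\sigma),v,t)}{\cosh^2(\pi\sigma/2)}+\frac{W_{\mathcal H}(\Psi(i\sigma),u_0(t),t)}{\sinh^2(\pi\sigma/2)}\right]d\sigma. \tag{27}$$

**Proof.** (a) By Lemma 3.3 we may assume that $E$ is a nonempty finite union of intervals $(a_j,b_j)$ with disjoint closures. Put
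$$\phi(s)=\Big(1-\prod_j\frac{s-b_j}{s-a_j}\Big)^{-1}.$$
For $\operatorname{Im}s>0$ the product equals $\exp\int_E(\tau-s)^{-1}d\tau$, and the exponent has imaginary part in $(0,\pi)$. So the real rational function $\phi$ maps the upper half-plane into itself. Moreover $\phi(s)\sim s/|E|$ at infinity, and for real $s$ we have $\phi(s)\in(0,1)$ exactly when $s\in E$.

It follows that $|E|\phi(s)=s+\beta-\sum p_j/(s-s_j)$ with $\beta,s_j$ real and $p_j>0$. By Boole's formula [10], every function of this form preserves Lebesgue measure on $\mathbb R$. Therefore
$$\int k(\phi(s))\,ds=|E|\int k(s)\,ds,\qquad k\in L_1(\mathbb R). \tag{28}$$
In particular, composition with $\phi$ is bounded in $L_2(\mathbb R)$. The functions $(s-\alpha)^{-1}$, $\operatorname{Im}\alpha<0$, span a dense subspace of $\mathsf H^2$, and composition sends them to rational functions in $\mathsf H^2$. Hence it preserves $\mathsf H^2$.

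If $Z$ is the profile of $((0,1),v)$, then $Z\circ\phi$ satisfies (6) for $(E,v)$ and so is its profile. Now (28) proves (a).

(b) The matrices $L_j=(1-iB_j)^{-1}(1+iB_j)$ have positive definite Hermitian parts, because
$$\operatorname{Re}\langle(1+iB_j)\zeta,(1-iB_j)\zeta\rangle=|\zeta|^2-|B_j\zeta|^2 .$$
Hence $L_0^{-1}L_1$ has no eigenvalue in $(-\infty,0]$. Neither has the similar matrix $\bar L^{-1}L$. So $\Theta$ is defined, its eigenvalues have real parts in $(-\pi/2,\pi/2)$, and $\sin\Theta/\Theta$ is invertible.

The conjugate of $\bar L^{-1}L$ is its inverse, so $\Theta$ is real. The identity $e^{2i\Theta}=\bar L^{-1}L$ shows that $Le^{-i\Theta}$ is real. Consequently the vector $r_1=(\sin\Theta/\Theta)^{-1}e^{i\Theta}L^{-1}r$ is real. For real $\sigma$ we obtain $\operatorname{Re}\big((1+iB_0)\Psi(i\sigma)\big)=0$ and
$$\operatorname{Re}\big((1+iB_1)\Psi(1+i\sigma)\big)=Le^{-i\Theta}\Big(\operatorname{Re}\int_0^{1+i\sigma}e^{i(1-\beta)\Theta}d\beta\Big)r_1=Le^{-i\Theta}\,\frac{\sin\Theta}\Theta\,r_1=r .$$

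The function $\chi(s)=\frac i\pi\log\frac s{s-1}$ maps the upper half-plane into the strip $0<\operatorname{Re}p<1$. Its boundary values are $1_{(0,1)}+i\sigma$, where $\sigma=\frac1\pi\log|s/(s-1)|$. The function $\Psi\circ\chi$ is $O(1/|s|)$ at infinity. By the bound on the eigenvalues of $\Theta$, its singularities at $0$ and $1$ have order less than $\frac12$. So it belongs to $\mathsf H^2$.

Since $\operatorname{Re}((1+iB_j)\zeta)=\xi-B_j\eta$, the two identities above are (6). Hence $\Psi\circ\chi$ is the profile of $((0,1),v)$. Finally, $|ds/d\sigma|$ equals $\pi/(4\cosh^2(\pi\sigma/2))$ on $(0,1)$ and $\pi/(4\sinh^2(\pi\sigma/2))$ outside. This change of variable in (7) gives (27). ∎

## 5. Sharpness of the theorem

In the following class, condition (11) characterizes optimality.

**Theorem 5.1.** *Assume (A1)–(A3). Let $U$ be finite and contain $0$, let $f=0$, and let $g,h$ be independent of $t$, with $h(\zeta,0)=0$ and $g(i\eta,0)=0$. For the pair $(0,0)$ and $\lambda_0=1$, equation (10) has the unique solution $\psi=-g_\xi(0,0)$. With this multiplier, (11) holds if and only if $(0,0)$ is a global minimum.*

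**Proof.** Here $A=1$ and $\mathcal H_\eta[\cdot]=0$. So (10) means $\mathcal H_\zeta[\cdot]=0$, which determines $\psi$. Every profile is purely imaginary outside $E$. Hence (6) gives
$$\mathcal E_\omega\mathcal H=-\int_Eg(Z(s),w(s))\,ds. \tag{29}$$
If $(x,u)$ is admissible, then $x$ vanishes outside $E=\{u\ne0\}$, and $x+iHx$ is the profile of $\omega=(E,u|_E)$. Thus $I(x,u)=-\mathcal E_\omega\mathcal H$, while $I(0,0)=0$. This proves sufficiency. Necessity follows from Theorem 3.1. ∎

**Example 5.1.** *Pontryagin's form is not necessary, and it does not imply (11).* Take $n=m=1$, $U=\{0,\frac12\}$ and
$$x=u\,(Sx+1),\qquad I=\pm\int_0^1(0.95\,u-x)\,dt .$$
At $(0,0)$ the multiplier is unique up to a positive factor, and $\mathcal H=\pm v(0.05+\eta)$.

Put $\vartheta=\arctan\frac12=0.4636\ldots$ As in the proof of Theorem 4.1(b), the profile of $((0,1),\frac12)$ is $Z=i(e^{-i\vartheta\chi}-1)$. Comparing the coefficients of $1/s$ at infinity in $Z(s)=\frac i\pi\int_0^1X(\tau)(s-\tau)^{-1}d\tau$ gives $\int X\,ds=\vartheta$. By (29),
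$$\mathcal W(\tfrac12,t)=\mp(0.475-\vartheta).$$

With the upper sign, $(0,0)$ is a global minimum by Theorem 5.1. Yet if the singular integral is kept at its optimal value $\eta=0$, then $v=0$ does not maximize $\mathcal H$, whatever value is given to $\xi$. With the lower sign, $v=0$ is the strict maximizer at $\eta=0$. However, (11) fails, and every other control has a smaller cost.

**Example 5.2.** *Needles with one value do not exhaust (11).* Take $n=m=2$, $U=\{0,e_1,e_2\}$, $f=0$, $h=v$ and $g=\xi_1\eta_2$. At $(0,0)$, the expression (29) vanishes for all needles with one value. For $w=e_1$ on $(0,1)$ and $w=e_2$ on $(1,2)$ it equals
$$\frac1\pi\int_0^1\!\!\int_1^2\frac{d\tau\,ds}{\tau-s}=\frac{2\log2}\pi>0 .$$

**Example 5.3.** *Theorem 3.1 fails for $\kappa_1=0$, $\kappa_2=1$.* Take $n=1$, $U=\{0\}$, $f=0$ and $h=\beta(t)\eta$, where $\beta(t)=\operatorname{sgn}(\frac12-t)$ on $[0,1]$ and $\beta=0$ elsewhere. Then $A=1-\beta S$.

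If $\|Sx\|=\|x\|$, then $Hx=0$ outside $[0,1]$. The Cauchy integral of $x$ then vanishes identically, so $x=0$. Hence $A$ and $A^*$ are injective.

For $0<\vartheta<\pi/4$, the function $i(\exp(-i\vartheta(\beta+iH\beta))-1)$ extends analytically to the upper half-plane. It is $O(1/|s|)$ at infinity and is unbounded only near $\frac12$, with order $2\vartheta/\pi<\frac12$. So it lies in $\mathsf H^2$. Its real part vanishes outside $[0,1]$, and on $[0,1]$ it equals
$$x_\vartheta(t)=\beta(t)\sin\vartheta\,\Big(\frac{t(1-t)}{(t-\frac12)^2}\Big)^{\vartheta/\pi}.$$
Comparison with the imaginary part gives $x_\vartheta=\beta\tan\vartheta\,(Sx_\vartheta+1)$. Since $\|x_\vartheta\|\to\infty$ as $\vartheta\to\pi/4$, the operator $A$ is not invertible.

Therefore some $g_1\in L_2$ lies outside the range of $A^*$. Take $g=g_1(t)\xi$. The pair $(0,0)$ is the only admissible one, so it is optimal. But (10) reads $A^*\psi=-\lambda_0g_1$, which forces $\lambda_0=0$ and $\psi=0$.

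## REFERENCES

[1] J. Pełczewski: Optimization of the system described by Fredholm's integral equation, Demonstratio Math. 22, No 3, 1989.

[2] L. v. Wolfersdorf: On the maximum principle for optimal control processes described by Hammerstein integral equations with weakly singular kernels, Banach Center Publ. 1 (1976), 163–166.

[3] T. Roubíček: Optimal control of nonlinear Fredholm integral equations, J. Optim. Theory Appl. 97 (1998), 707–729.

[4] P. Lin, J. Yong: Controlled singular Volterra integral equations and Pontryagin maximum principle, arXiv:1712.05911.

[5] S. A. Belbas: Optimal control of second-order integral equations, arXiv:1904.06561.

[6] M. Goebel, L. v. Wolfersdorf: Optimale Steuerprobleme bei Noetherschen Operatorgleichungen, series of papers in Math. Nachr.

[7] M. Goebel, D. Oestreich: Optimal control of a nonlinear singular integral equation arising in electrochemical machining, Z. Anal. Anwend. 10 (1991), 73–82.

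[8] K. A. Lurie: Applied Optimal Control Theory of Distributed Systems, Plenum Press, New York, 1993.

[9] X. Li, J. Yong: Optimal Control Theory for Infinite Dimensional Systems, Birkhäuser, Boston, 1995.

[10] G. Boole: On the comparison of transcendents, with certain applications to the theory of definite integrals, Philos. Trans. Roy. Soc. London 147 (1857), 745–803.

[11] E. M. Stein, G. Weiss: An extension of a theorem of Marcinkiewicz and some of its applications, J. Math. Mech. 8 (1959), 263–284.

[12] N. I. Muskhelishvili: Singular Integral Equations, Noordhoff, Groningen, 1953.

[13] P. Ballard, F. Iurlano: Homogenization of friction in a 2D linearly elastic contact problem, arXiv:2110.12762.

[14] J. B. Garnett: Bounded Analytic Functions, Academic Press, New York, 1981.
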